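# Blind directions of center-outward location tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is asked whether the one-sample tests based on center-outward ranks and signs respond to a shift in every direction. In each dimension $d\ge2$, Wilcoxon scores are shown to be the only scores with this property. The van der Waerden test has Pitman efficiency zero in some direction at a mixture of two centered normal distributions, one of which may have an arbitrarily small weight. Three normal components suffice for the sign test, and four for any other non-Wilcoxon scores. For smooth nondecreasing scores, the matrices that can govern the local power are described by a trace inequality, and the undetected shifts can fill a hyperplane. Fixed alternatives are treated as well.

**Keywords:** center-outward ranks and signs, score function, Pitman efficiency, cross-information matrix

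## 1 Introduction

For univariate data from a symmetric unimodal density, the choice of scores in a signed-rank test affects only the degree of efficiency. The sign, Wilcoxon and van der Waerden tests all detect shifts of order $n^{-1/2}$, and the last of them is never less efficient than the t-test (Chernoff and Savage, 1958).

The center-outward (c-o) ranks and signs of Chernozhukov et al. (2017) and Hallin et al. (2021) offer the same choice in $\mathbb R^d$. The data are transported to a grid in the unit ball, and a score function is then applied to the radii. Hallin et al. (2023) built regression and two-sample tests in this way. Hlubinka and Hudecová (2025) proposed two one-sample tests for centrally symmetric distributions. They showed that their symmetrized statistics reduce to the sign and Wilcoxon statistics for $d=1$, and they discussed the choice of scores under spherical symmetry.

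Lower bounds on the efficiency relative to Hotelling's test are available for elliptical and independent component models. See Deb et al. (2021) for two samples and Huang and Sen (2023) for one sample; both papers also give conditions for consistency against shifts. The survey by Huang and Sen (2025) reports no such bounds for general location models. Ding et al. (2026) obtain a bound that is uniform in the error distribution, for a regression estimator that uses the ranks without a score transformation. Hallin and Mordant (2021) compare several reference grids by simulation.

A more basic question does not seem to have been raised: *which scores guarantee that the efficiency is positive at all?* We show that for $d\ge 2$ only Wilcoxon scores do. All other scores fail already at finite mixtures of centered normal distributions. In particular, the c-o van der Waerden test admits no positive lower efficiency bound even in the contaminated normal model.

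Section 2 recalls the tests and their asymptotic behavior. Section 3 contains the characterization of Wilcoxon scores and determines how far the other scores can fail. Fixed alternatives are considered in Section 4.

## 2 Preliminaries

Let $d\ge2$. Let $\mathrm U_d$ be the spherical distribution on the unit ball with uniformly distributed radius; its density is proportional to $\|u\|^{1-d}$. The c-o distribution function of an absolutely continuous distribution $P$ is the $P$-a.e. unique gradient $F=\nabla\varphi$ of a convex function that pushes $P$ to $\mathrm U_d$. We use the following facts, where $X\sim P$.

- **(F1)** The potential $\varphi$ can be taken finite and 1-Lipschitz on $\mathbb R^d$. The map $F$ is one-to-one on a set of full probability and commutes with every orthogonal map that preserves $P$. If $\mathsf E\|X\|^2<\infty$, then $U=F(X)$ is the unique maximizer of $\mathsf E X^\top U$ among $U\sim \mathrm U_d$ (McCann, 1995; Hallin et al., 2021).
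- **(F2)** Couplings with cyclically monotone supports, whose marginals converge weakly to $P$ and $\mathrm U_d$, converge weakly to the law of $(X,F(X))$ (McCann, 1995).
- **(F3)** The absolutely continuous part $\nabla^2\varphi$ of the Hessian is positive definite $P$-a.e. (McCann, 1997, Theorem 4.4).

A *score function* is a continuous $J:(0,1)\to(0,\infty)$ with $\int_0^1J^2<\infty$. Put
$$
j(r)=J(r)/r,\qquad \mathbf J(u)=j(\|u\|)\,u,\qquad \mathbf J(0)=0,\qquad \sigma^2=\frac1d\int_0^1J^2 .
$$
Sign scores are $J=1$, and Wilcoxon scores are $J(r)=cr$ with $c>0$. Van der Waerden scores are $J=(G_d^{-1})^{1/2}$, where $G_d$ is the $\chi^2_d$ distribution function.

Let $\mathcal F$ be the class of even densities with finite Fisher information, that is, with $\sqrt f\in H^1(\mathbb R^d)$. Write $\ell_f=-\nabla f/f$. We observe a sample $X_1,\dots,X_n$ from $f(\cdot-\theta)$, where $f\in\mathcal F$, and test $\theta=0$.

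All grids consist of distinct points of the open unit ball. We assume that their empirical distributions converge weakly to $\mathrm U_d$, and that the grid averages of $\|\mathbf J\|^2$ converge to $\int_0^1J^2$.

The *symmetrized test* uses the optimal assignment $\hat F$ of $\pm X_1,\dots,\pm X_n$ to a symmetric grid of $2n$ points, and the statistic
$$
T=n^{-1/2}\sum_{i=1}^n\mathbf J(\hat F(X_i)).
$$
This assignment is a.s. unique and odd, cf. Hlubinka and Hudecová (2025, Proposition 3). Indeed, any assignment induces a doubly stochastic matrix between antipodal pairs. Birkhoff's theorem therefore reduces the problem to odd assignments, whose costs are a.s. distinct.

The *test with random signs* uses independent uniform signs $Y_i$, of which $n_+$ equal $1$. Here $\hat F$ is the optimal assignment of the $Y_iX_i$ to a grid of $n$ points, and
$$
T=\Big(\frac{n}{n_+(n-n_+)}\Big)^{1/2}\sum_{i=1}^n\Big(\mathbb I_{[Y_i=1]}-\frac{n_+}{n}\Big)\mathbf J(\hat F(Y_iX_i)).
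$$

Each test rejects if $Q=\|T\|^2/\sigma^2$ exceeds the $1-\alpha$ quantile of $\chi^2_d$. All statements below apply to both.

Let $F$ be the c-o distribution function of $f$, and let $\bar F_\theta$ be that of $\bar f_\theta=\frac12\{f(\cdot-\theta)+f(\cdot+\theta)\}$. Both maps are odd. Define the cross-information matrix and the drift by
$$
A(f)=\int \mathbf J(F)\,\ell_f^\top f\,dx,\qquad m(\theta)=\int \mathbf J(\bar F_\theta(x))f(x-\theta)\,dx .
$$
The next statement is standard, cf. Hallin et al. (2023) and Huang and Sen (2023). We include a proof under the present assumptions.

**Proposition 1.** *Let $f\in\mathcal F$. Under $\theta=h/\sqrt n$, the statistic $T$ converges in distribution to $\mathsf N(A(f)h,\sigma^2I)$. Under a fixed $\theta$, $T/\sqrt n\to m(\theta)$ a.s.*

*Proof.* Fix $\theta$, and let $Z_1,\dots,Z_N$ be the transported points, so that $N=2n$ or $N=n$. By (F2), the empirical law of $(Z_i,\hat F(Z_i))$ converges a.s. to the law of $(Z,\bar F_\theta(Z))$, where $Z\sim\bar f_\theta$. The moment condition on the grids then gives, for bounded continuous $g$,
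$$
\frac1N\sum_i\|\mathbf J(\hat F(Z_i))-g(Z_i)\|^2\to\mathsf E\|\mathbf J(\bar F_\theta(Z))-g(Z)\|^2 .
$$
The strong law gives the same limit with $\bar F_\theta$ in place of $\hat F$. The limit can be made arbitrarily small by the choice of $g$, so
$$
\frac1N\sum_i\|\mathbf J(\hat F(Z_i))-\mathbf J(\bar F_\theta(Z_i))\|^2\to0\quad\text{a.s.}\tag{1}
$$
The statistic with random signs equals $(1+o(1))n^{-1/2}\sum_i(Y_i-\bar Y)\mathbf J(\hat F(Y_iX_i))$, and the grid average of $\mathbf J$ tends to $0$. Hence, for both tests, the second claim follows from (1), oddness and the strong law.

Now let $\theta=0$. Given the unordered pairs $\{\pm X_i\}$, or given the $Y_iX_i$, the remaining signs are independent and uniform. Computing the conditional variance and using (1), we get
$$
T=n^{-1/2}\sum_i\mathbf J(F(X_i))+o_P(1).
$$
Le Cam's third lemma gives the first claim. ∎

We call $h\ne0$ a *blind direction* at $f$ if $A(f)h=0$. The power against $\theta=ch/\sqrt n$ then tends to $\alpha$ for every $c$. If $f$ has finite variance, the Pitman efficiency relative to Hotelling's test is therefore zero.

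**Proposition 2.** *The matrix $A(f)$ depends continuously on $\sqrt f\in H^1$. The function $m$ is continuous, and $m(\theta)=A(f)\theta+o(\|\theta\|)$ as $\theta\to0$.*

*Proof.* Let $f_n\to f_\infty$ in $L^1$ be densities with c-o distribution functions $F_n$ and $F_\infty$. Normalize the potentials to vanish at $0$. Along a subsequence they converge locally uniformly, and their gradients converge a.e. The limiting gradient pushes $f_\infty$ to $\mathrm U_d$. By uniqueness, $F_n\to F_\infty$ in $f_\infty$-probability.

Let $p_n\to p$ in $L^1$ be densities such that $p\ll f_\infty$ and $\int\|\mathbf J(F_n)\|^2p_n=\int\|\mathbf J(F_\infty)\|^2p<\infty$. Convergence in measure on $\{p>0\}$ and equality of the norms imply
$$
\mathbf J(F_n)\sqrt{p_n}\to\mathbf J(F_\infty)\sqrt p\quad\text{in }L^2.\tag{2}
$$
Since $A(f)=-2\int\mathbf J(F)\sqrt f\,(\nabla\sqrt f)^\top$, the choice $p_n=f_n$ proves the first claim.

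Next write $f_\theta=f(\cdot-\theta)$. As $\|\mathbf J(\bar F_\theta)\|$ is even, (2) applies with $f_n=\bar f_{\theta_n}$ and $p_n=f_{\pm\theta_n}$. This gives the continuity of $m$. The expansion follows from (2) and
$$
m(\theta)=\frac12\int\mathbf J(\bar F_\theta)\big(\sqrt{f_\theta}+\sqrt{f_{-\theta}}\big)\big(\sqrt{f_\theta}-\sqrt{f_{-\theta}}\big),
$$
because the last factor is $-2\theta^\top\nabla\sqrt f+o(\|\theta\|)$ in $L^2$. ∎

## 3 Local alternatives

Formally, $A(f)=\mathsf E[\nabla\mathbf J(F(X))\,\nabla F(X)]$. For nondecreasing $J$, both factors are positive semidefinite. For $d=1$ they are numbers, and for spherical $f$ they commute. In general they do not, and an average of such products may be singular.

### 3.1 Wilcoxon scores

For Wilcoxon scores the first factor is a multiple of the identity, and the familiar monotonicity argument applies, cf. Deb et al. (2021) and Huang and Sen (2023).

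**Proposition 3.** *Let $J(r)=r$ and $f\in\mathcal F$. Then $A(f)$ is positive definite, and $\theta^\top m(\theta)>0$ for all $\theta\ne0$.*

*Proof.* Let $F^\eta$ be the mollification of $F$ at scale $\eta$. It has values in the closed unit ball and a bounded positive semidefinite Jacobian. As $\eta\to0$, we have $F^\eta\to F$ and $\nabla F^\eta\to\nabla^2\varphi$ a.e. Since $\nabla f$ is integrable,
$$
A(f)=-\lim_{\eta\to0}\int F^\eta\,\nabla f^\top=\lim_{\eta\to0}\int f\,\nabla F^\eta .
$$
Fatou's lemma and (F3) give the first claim.

For $Z\sim f$, oddness gives
$$
2\theta^\top m(\theta)=\mathsf E\,\theta^\top\{\bar F_\theta(Z+\theta)-\bar F_\theta(Z-\theta)\}.
$$
By convexity of the potential, the integrand is nonnegative and vanishes only if the two gradients coincide. This has probability zero by (F1). ∎

### 3.2 Mixtures of normal distributions

A *normal mixture* will mean a finite mixture of nondegenerate centered normal distributions. Its c-o distribution function is not explicit, but it becomes so in the limit when one coordinate is shrunk.

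Write $x=(x',x_d)$ with $x'\in\mathbb R^{d-1}$, and split $(V,W)\sim\mathrm U_d$ in the same way. For $t,s\in(0,1)$, let $\rho(t)$ be the $t$-quantile of $\|V\|$, and let $\omega(t,s)$ be the $s$-quantile of $W$ given $\|V\|=\rho(t)$. Put $R=(\rho^2+\omega^2)^{1/2}$. These functions are continuous, and $\omega(t,1-s)=-\omega(t,s)$.

Let $X$ follow a normal mixture $f$ such that $X'$ is spherical. The triangular map
$$
K(x)=\Big(\rho(t)\frac{x'}{\|x'\|},\ \omega(t,s)\Big),\qquad t=\mathsf P(\|X'\|\le\|x'\|),\quad s=\mathsf P(X_d\le x_d\mid X'=x'),\tag{3}
$$
is odd and pushes $f$ to $\mathrm U_d$. Put
$$
B(f)=\mathsf E\,\mathbf J(K(X))\ell_f(X)^\top .
$$
Let $D_\varepsilon=\operatorname{diag}(1,\dots,1,\varepsilon)$, and let $f^\varepsilon$ be the density of $D_\varepsilon X$. The proof of the next statement is a block version of the argument of Carlier et al. (2010).

**Proposition 4.** *As $\varepsilon\to0$, $A(f^\varepsilon)D_\varepsilon\to B(f)$.*

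*Proof.* Let $(V_\varepsilon,W_\varepsilon)$ be the value at $D_\varepsilon X$ of the c-o distribution function of $f^\varepsilon$, and let $(V_0,W_0)=K(X)$. Then
$$
A(f^\varepsilon)D_\varepsilon=\mathsf E\,\mathbf J(V_\varepsilon,W_\varepsilon)\ell_f(X)^\top .
$$
The vector $V_0$ is the gradient of a convex function at $X'$, so it uniquely maximizes $\mathsf E X'^\top V$. Together with the optimality of $(V_\varepsilon,W_\varepsilon)$, this gives
$$
0\le\mathsf E X'^\top(V_0-V_\varepsilon)\le\varepsilon\,\mathsf E X_d(W_\varepsilon-W_0).
$$
Hence every weak limit $(X,V,W)$ of $(X,V_\varepsilon,W_\varepsilon)$ satisfies $V=V_0$ and $\mathsf EX_dW\ge\mathsf EX_dW_0$.

As $V_0$ is a one-to-one function of $X'$, the variables $W$ and $W_0$ have the same conditional law given $X'$. Conditionally, $W_0$ is increasing in $X_d$, and this coupling uniquely maximizes the expected product. Thus $W=W_0$.

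The limit is a function of $X$, so $(V_\varepsilon,W_\varepsilon)\to K(X)$ in probability. The law of $\mathbf J(V_\varepsilon,W_\varepsilon)$ does not depend on $\varepsilon$, so this vector converges in $L^2$ as well. ∎

The following is the main result.

**Proposition 5.** *Let $d\ge2$, and let $J$ be any score function other than Wilcoxon's.*

1. *There is a blind direction at some normal mixture with at most four components.*
2. *If $J(r)/r$ is strictly monotone, as for sign scores, three components suffice.*
3. *If $J$ is nondecreasing and unbounded, as for van der Waerden scores, a mixture $(1-q)\mathsf N(0,\Sigma_1)+q\mathsf N(0,\Sigma_2)$ suffices, and $q$ can be taken arbitrarily small.*

*Proof.* **Step 1: reduction to a negative determinant.** We consider only mixtures whose components are invariant under a change of sign of each of $x_2,\dots,x_{d-1}$. By (F1), $A(f)$ commutes with these reflections, so it maps the plane $\Pi=\operatorname{span}(e_1,e_d)$ into itself. Put
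$$
\Delta(M)=M_{11}M_{dd}-M_{1d}M_{d1}.
$$

It suffices to find such a mixture, with spherical $X'$, for which $\Delta(B(f))<0$. Proposition 4 then gives $\Delta(A(f^\varepsilon))<0$ for small $\varepsilon$. Move all covariance matrices of $f^\varepsilon$ linearly to $I$, keeping the weights. At the endpoint $A$ is a multiple of $I$, so $\Delta(A)\ge0$. The square root of the density moves continuously in $H^1$. By Proposition 2, $\Delta(A)=0$ somewhere on the path, and there $\Pi$ contains a blind direction.

**Step 2: a family of mixtures.** Fix $p\in(0,1]$ and $0=c_0\le c_1\le c_2\le c_3=1$, and put $q_l=c_l-c_{l-1}$. Let $L$, $\xi\sim\mathsf N(0,I_{d-1})$ and $\zeta\sim\mathsf N(0,1)$ be independent, with
$$
\mathsf P(L=0)=1-p,\qquad \mathsf P(L=l)=pq_l,\quad l=1,2,3 .
$$
For $\delta>0$ define
$$
X'=\sigma_L\xi,\qquad X_d=\beta_L\sigma_L\xi_1+\tau_L\zeta .
$$
Here $\sigma_l=1$ and $\beta_l=l$ for $l=1,2,3$, while $\sigma_0=1/\delta$ and $\beta_0$ is a free constant. Two of the labels are declared *thin*. We set $\tau_l=\delta^2$ for these and $\tau_l=\delta$ for the others.

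With $n_l=e_d-\beta_le_1$, the vector $\ell_f(X)$ is the conditional expectation of $(\xi,0)/\sigma_L+\zeta n_L/\tau_L$ given $X$. Since $\mathbf J(K(X))$ has a fixed $L^2$ norm,
$$
\delta^2B(f)=\sum_{l\ \mathrm{thin}}\mathsf E\big[\mathbb I_{[L=l]}\,\zeta\,\mathbf J(K(X))\big]\,n_l^\top+O(\delta).\tag{4}
$$

We now let $\delta\to0$ in (3). Let $\Phi$ be the standard normal distribution function, and let $t_0=G_{d-1}(\|\xi\|^2)$, which is uniform on $(0,1)$. At $x=X$ we have
$$
s=\sum_l\mathsf P(L=l\mid X')\,\Phi(n_l^\top X/\tau_l).
$$
Moreover, $\mathsf P(L=0\mid X')\to\mathbb I_{[L=0]}$ a.s., and the other three posterior probabilities are proportional to $q_1,q_2,q_3$. Therefore, almost surely,
$$
(t,s)\to\begin{cases}\big(p+(1-p)t_0,\ \Phi(\zeta)\big)&\text{if }L=0,\\[2pt] \big(pt_0,\ c_{l-1}+q_l\Phi(\zeta)\big)&\text{if }L=l\ge1\text{ and }\xi_1>0.\end{cases}
$$
As $K$ is odd, the events $\xi_1>0$ and $\xi_1<0$ contribute equally to (4). Boundedness in $L^2$ allows us to pass to the limit in the expectations.

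Put $\kappa=\mathsf E(|\xi_1|/\|\xi\|)$ and
$$
g_p(s)=\kappa\int_0^p\rho(t)\,j(R(t,s))\,dt,\qquad k_p(s)=\int_0^p\omega(t,s)\,j(R(t,s))\,dt .
$$
Both functions belong to $L^2(0,1)$. The first and last coordinates of the $l$th expectation in (4) converge to $a_l=(a_{l1},a_{ld})$, where
$$
a_0=\Big(0,\ \int_0^1(k_1-k_p)\,\Phi^{-1}\Big),\qquad a_l=q_l\int_0^1(g_p,k_p)(c_{l-1}+q_ls)\,\Phi^{-1}(s)\,ds,\quad l\ge1 .
$$
Since $\omega(t,s)$ has the sign of $\Phi^{-1}(s)$, we have $a_{0d}>0$ whenever $p<1$. If $l$ and $l'$ are the thin labels, (4) gives
$$
\delta^4\Delta(B(f))\to(a_{l1}a_{l'd}-a_{ld}a_{l'1})(\beta_{l'}-\beta_l).\tag{5}
$$

**Step 3: parts 1 and 2.** Take $p<1$ and the thin labels $0$ and $2$. The limit in (5) is $a_{0d}a_{21}(\beta_0-2)$. If $a_{21}\neq0$, a suitable $\beta_0$ makes it negative.

Suppose that $a_{21}=0$ for all $p<1$ and all $0<c_1<c_2<1$. Differentiating in $p$ gives
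$$
\int_0^1j(R(t,c+qs))\,\Phi^{-1}(s)\,ds=0\qquad\text{for all }t\in(0,1),\quad 0<c<c+q<1 .
$$
Mollifications of $j(R(t,\cdot))$ inherit this identity on their domains. For a smooth function, dividing by $q$ and letting $q\to0$ shows that its derivative vanishes, because $\int\Phi^{-1}=0$ and $\int s\,\Phi^{-1}(s)\,ds>0$. So $j(R(t,\cdot))$ is constant. As $R(t,\cdot)$ takes all values in $[\rho(t),1)$ and $t$ is arbitrary, $j$ is constant. This is the excluded Wilcoxon case, and part 1 follows.

For part 2 take $c_1=1/2$ and $c_2=1$, which removes component 3. For every $t$, the function $R(t,\cdot)$ is strictly increasing on $(1/2,1)$. Strict monotonicity of $j$ therefore gives $a_{21}\ne0$.

**Step 4: part 3.** Take $p=1$, $c_1=1-q$, $c_2=1$, and the thin labels $1$ and $2$. Only these two components are present. Write $g=g_1$ and $k=k_1$.

We first show that $R(t,s)$ is nondecreasing in $t$. For $r<y<1$, the density of $\mathrm U_d$ gives
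$$
\mathsf P\big(\|(V,W)\|\le y\ \big|\ \|V\|=r\big)=\frac{M(\log(y/r))}{M(\log(1/r))},\qquad M(z)=\int_0^z\frac{e^{(2-d)v}}{\sqrt{1-e^{-2v}}}\,dv .
$$
The function $M$ is concave, hence log-concave, so this probability is nonincreasing in $r$. Since $R(t,s)$ is the $|2s-1|$-quantile of this conditional law at $r=\rho(t)$, the claim follows.

Put $\bar J(s)=\int_0^1J(R(t,s))\,dt$ and $b=\frac\kappa2\int_0^1\rho$. Chebyshev's inequality for monotone functions and $R\le1$ give $g\ge2b\bar J$, while $k\le\bar J$. Since $J$ is unbounded,
$$
\Lambda(s):=g(s)-bk(s)\ge b\bar J(s)\to\infty\qquad\text{as }s\to1 .\tag{6}
$$
Let $\Gamma=\Phi'\circ\Phi^{-1}$, so that $\Gamma'=-\Phi^{-1}$, and put
$$
N(q)=\int_0^1\Lambda(1-qv)\,\Gamma(v)\,\frac{dv}v=\int_0^q\Lambda(1-z)\,\Gamma(z/q)\,\frac{dz}z .
$$
This is finite because $\Gamma(v)/v$ is square integrable. By (6), $N(q)\to\infty$ as $q\to0$. On the other hand,
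$$
a_{21}-ba_{2d}=\int_0^q\Lambda(1-z)\,\Gamma'(z/q)\,dz ,
$$
so Fubini's theorem gives
$$
N(q')-N(q'')=\int_{q'}^{q''}(a_{21}-ba_{2d})\,\frac{dq}{q^2},\qquad 0<q'<q''<1 .
$$
Hence $a_{21}>ba_{2d}$ for some arbitrarily small values of $q$. For $q<1/2$ we also have $a_{2d}\ge0$, since $k$ is nondecreasing on $(1/2,1)$.

Finally, $a_1\to\int_0^1(g,k)\,\Phi^{-1}$ as $q\to0$, by continuity of dilations in $L^2$. The first coordinate of this limit is zero because $g(s)=g(1-s)$, and the second is positive. So $|a_{11}|<ba_{1d}$ for all small $q$. For the small values of $q$ found above,
$$
a_{11}a_{2d}-a_{1d}a_{21}\le a_{1d}(ba_{2d}-a_{21})<0 ,
$$
and the limit in (5) is negative. ∎

*Remark 1.* Suppose that $f\in\mathcal F$ is even in each coordinate and nonincreasing in each $|x_i|$. By monotonicity and equivariance, the $i$th coordinate of $F(x)$ has the sign of $x_i$. So does the $i$th coordinate of $\ell_f(x)$ wherever it is nonzero. Hence $A(f)$ is diagonal with positive entries for every score function. This covers all normal mixtures for $d=1$ and, after a rotation, all normal mixtures with commuting covariance matrices. Thus neither the dimension nor the number of components in part 3 can be lowered.

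*Remark 2.* With one more component, the mixture in Proposition 5 can be given identity covariance. Start from a mixture $f$ with $\Delta(A(f))<0$ and covariance $C$, fix $c>\|C\|$, and form
$$
(1-\eta)f+\eta\,\mathsf N\big(0,\{cI-(1-\eta)C\}/\eta\big).
$$
Its covariance is $cI$. As $\eta\to0$, its square root tends to $\sqrt f$ in $L^2$, and hence in $H^1$ by convexity of the Fisher information. So $\Delta(A)<0$ for small $\eta$. Now move all covariance matrices linearly to $cI$ as in Step 1, and rescale.

### 3.3 The range of the cross-information matrix

We next ask how many directions can be blind at once. In this subsection $J$ is continuously differentiable and nondecreasing. Put
$$
c_J=\inf_{0<r<1}\frac{2\sqrt{rJ(r)J'(r)}}{J(r)+rJ'(r)}\in[0,1].
$$
Then $c_J=1$ only for Wilcoxon scores. We have $c_J=0$ for sign scores, and also for all unbounded scores, since $rJ'/J$ is then unbounded. Let $\|M\|_*$ denote the sum of the singular values of $M$.

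**Proposition 6.**

1. *For every $f\in\mathcal F$, $\operatorname{tr}A(f)>0$ and $\operatorname{tr}A(f)\ge c_J\|A(f)\|_*$.*
2. *Every $d\times d$ matrix $M$ with $\operatorname{tr}M>c_J\|M\|_*$ is a positive multiple of $A(f)$ for some smooth positive $f\in\mathcal F$. This $f$ can be taken equal to the $\mathsf N(0,I)$ density outside a compact set of arbitrarily small probability.*

*Proof.* For $\|u\|=r$, the symmetric matrix $E=\nabla\mathbf J(u)$ has the eigenvalue $\mu_1=J'(r)$ along $u$ and the eigenvalue $\mu_2=j(r)$ on $u^\perp$. Thus $(E-\mu_1I)(E-\mu_2I)=0$. For a unit vector $w$ with $Ew\ne0$, this gives the Kantorovich inequality
$$
\frac{w^\top Ew}{\|Ew\|}=\frac{\|Ew\|^2+\mu_1\mu_2}{(\mu_1+\mu_2)\|Ew\|}\ge\frac{2\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2}.\tag{7}
$$
We call the matrices $\nabla\mathbf J(u)ww^\top$ *generators*. By (7), they lie in the closed convex cone $\mathcal C=\{M:\operatorname{tr}M\ge c_J\|M\|_*\}$.

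**Part 1.** For $i\ge3$, define $\mathbf J_i$ like $\mathbf J$, but with $j$ continued by constants outside $[1/i,1-1/i]$. The map $\mathbf J_i$ is Lipschitz on the closed ball. As in Proposition 3,
$$
-\int\mathbf J_i(F)\,\nabla f^\top=\lim_{\eta\to0}\int f\,\nabla(\mathbf J_i\circ F^\eta).\tag{8}
$$
Almost everywhere, the Jacobian on the right is either $\nabla\mathbf J(F^\eta)\nabla F^\eta$ or a positive multiple of $\nabla F^\eta$. By the spectral decomposition of $\nabla F^\eta$, it lies in $\mathcal C$. Hence so does the matrix in (8).

By Fatou's lemma, the trace of (8) is at least the integral of $f\operatorname{tr}\{\nabla\mathbf J(F)\nabla^2\varphi\}$ over $\{1/3<\|F\|<2/3\}$. This is positive by (F3) and does not depend on $i$. Finally, $\|\mathbf J_i\|\le J(1/2)+2\|\mathbf J\|$, so $\mathbf J_i\to\mathbf J$ in $L^2(\mathrm U_d)$. Therefore (8) tends to $A(f)$.

**Part 2, decomposition into generators.** As $u$ turns in a plane containing $w$, the norm $\|Ew\|$ takes all values between $\mu_1$ and $\mu_2$. By (7) and reflection in that plane, $aw^\top$ is a positive multiple of a generator whenever $a$ and $w$ are unit vectors with $a^\top w>c_J$.

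Now write $M=OS^2$, with $O$ orthogonal and $S$ positive semidefinite, and put $c=\operatorname{tr}M/\|M\|_*>c_J$. We use a rank-one decomposition in the manner of Sturm and Zhang (2003). The symmetric matrix $S\{(O+O^\top)/2-cI\}S$ has trace zero. Let $v$ have independent uniform signs as coordinates in an orthonormal eigenbasis of this matrix, and put $z=Sv$. Then
$$
z^\top Oz=c\|z\|^2,\qquad M=\mathsf E\,(Oz)z^\top .
$$
Thus every matrix in the open set $\mathcal C^\circ=\{M:\operatorname{tr}M>c_J\|M\|_*\}$ is a finite nonnegative combination of generators.

**Part 2, realization of one generator.** Let $\psi_0$ be the radial convex function whose gradient pushes $\mathrm U_d$ to the standard normal density $f_0$. On $\{0<\|u\|<1\}$ it is smooth with a positive definite Hessian.

Take a closed ball $\mathcal B$ in this region, with center $u_0$, and choose $\gamma>0$ such that $\nabla^2\psi_0\succeq2\gamma I$ on $\mathcal B$. For a unit vector $w$, put $P_w=I-ww^\top$ and
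$$
\pi(u)=\psi_0(u_0)+\nabla\psi_0(u_0)^\top(u-u_0)+\eta+\tfrac\gamma2\|P_w(u-u_0)\|^2 .
$$
For small $\eta>0$, we have $\psi_0-\pi>\eta$ near $\partial\mathcal B$. Let $\chi$ be a smooth convex function with $\chi(y)=\max(y,0)$ for $|y|\ge\eta/2$. Then $\psi_*=\pi+\chi(\psi_0-\pi)$ equals $\psi_0$ near $\partial\mathcal B$ and equals $\pi$ near $u_0$. It also satisfies $\nabla^2\psi_*\succeq\gamma P_w$ on $\mathcal B$.

For $t\in(0,1]$, replace $\psi_0$ by $(1-t)\psi_*+t\psi_0$ on $\mathcal B$, and symmetrically on $-\mathcal B$. The inverse Hessian $H_t$ of the new function satisfies $P_wH_tP_w\preceq I/\gamma$ on these balls. Hence $\|P_wH_tw\|^2\le w^\top H_tw/\gamma$. Near $u_0$, the quantity $w^\top H_tw$ is at least a constant times $1/t$. Therefore the convex function
$$
\lambda(t)=\int_{\pm\mathcal B}w^\top H_tw\,d\mathrm U_d
$$
tends to infinity as $t\to0$. It follows that $t$ can be chosen as a continuous function of $\lambda$ for all large $\lambda$. The bounds on $H_t$ give
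$$
\int_{\pm\mathcal B}\nabla\mathbf J\,H_t\,d\mathrm U_d=\lambda\,\bar E\,ww^\top+O(\sqrt\lambda),\tag{9}
$$
where $\bar E$ is a weighted average of $\nabla\mathbf J$ over $\mathcal B$.

Make such replacements in finitely many disjoint pairs of balls. The resulting function $\psi$ is even and strictly convex. Its gradient is injective and proper, hence a homeomorphism of the open ball onto $\mathbb R^d$. It pushes $\mathrm U_d$ to a smooth positive even density $f$, whose c-o distribution function is $F=(\nabla\psi)^{-1}$. The density $f$ equals $f_0$ outside the image of the balls, and the probability of this image is the $\mathrm U_d$-measure of the balls.

Let $F_0=(\nabla\psi_0)^{-1}$. The field $f\mathbf J(F)-f_0\mathbf J(F_0)$ is $C^1$ with compact support, so its Jacobian integrates to zero. This gives
$$
A(f)-A(f_0)=\int_{\text{balls}}\nabla\mathbf J\,\big\{(\nabla^2\psi)^{-1}-(\nabla^2\psi_0)^{-1}\big\}\,d\mathrm U_d .\tag{10}
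$$

**Part 2, conclusion.** Choose a simplex $\mathcal S\subset\mathcal C^\circ$ that contains a closed ball of some radius $\varrho>0$ around $M$. Decomposing its vertices, we can write every $N\in\mathcal S$ as a finite sum
$$
N=\sum_ib_i(N)\,\nabla\mathbf J(u_i)w_iw_i^\top
$$
with continuous coefficients $b_i\ge0$.

Choose small disjoint balls $\pm\mathcal B_i$ with $\mathcal B_i$ close to $u_i$. Modify $\psi_0$ in them, using the vectors $w_i$ and the values $\lambda_i=\nu b_i(N)+\sqrt\nu$. Call the resulting density $f_N$.

By (9) and (10), $A(f_N)/\nu$ is continuous in $N$. If the balls are close enough to the points $u_i$ and $\nu$ is then taken large, it is within $\varrho$ of $N$ throughout $\mathcal S$. So the map $N\mapsto M+N-A(f_N)/\nu$ sends $\mathcal S$ into itself. By Brouwer's theorem it has a fixed point, and there $A(f_N)=\nu M$. ∎

A positive semidefinite matrix has $\operatorname{tr}M=\|M\|_*$. Part 2 therefore applies to $M=e_1e_1^\top$ unless $J$ is Wilcoxon's. Hence the blind directions can fill a hyperplane at densities arbitrarily close to $\mathsf N(0,I)$ in total variation. By part 1 they never fill the whole space. For the sign and van der Waerden tests the description is exact: up to a positive factor, the cross-information matrices are precisely the matrices with positive trace.

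*Remark 3.* The same matrix governs the local power of the two-sample and regression tests of Hallin et al. (2023), so these tests have the same blind directions.

Gaussian scores can also be obtained by transporting the data directly to a Gaussian grid and summing the assigned points, see Hallin and Mordant (2021) and Huang and Sen (2023). This gives the same local power as the van der Waerden test at spherical densities. However, it has no blind direction at any positive $f\in\mathcal F$. To see this, apply the proof of Proposition 3 to $h^\top F$ truncated at a level tending to infinity, where $F$ is now the transport to $\mathsf N(0,I)$.

## 4 Fixed alternatives

The negative determinant found in Section 3.2 also has consequences far from the null hypothesis.

**Proposition 7.** *Let $J$ be any score function other than Wilcoxon's. There is a normal mixture, with the number of components given in Proposition 5, for which both of the following hold.*

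1. *For some fixed $\theta\ne0$, $Q/n\to0$ a.s.*
2. *For some fixed $\theta\ne0$, $\theta^\top T\to-\infty$ a.s.*

*Proof.* Take the mixture $f$ with $\Delta(A(f))<0$ from the proof of Proposition 5. The restriction of $A(f)$ to $\Pi$ has a negative eigenvalue. By Proposition 2, $\theta^\top m(\theta)<0$ for a sufficiently short corresponding eigenvector $\theta$. Proposition 1 gives part 2.

We next show that $\theta^\top m(\theta)>0$ for large $\|\theta\|$. Let $\|\theta_i\|\to\infty$ and $\theta_i/\|\theta_i\|\to e$. Put $U_i=\bar F_{\theta_i}(Z+\theta_i)$, where $Z\sim f$. Since $\bar F_{\theta_i}$ is odd and monotone, $U_i^\top(Z+\theta_i)\ge0$. Moreover, the average of the laws of $U_i$ and $-U_i$ is $\mathrm U_d$. Hence $U_i$ converges in law to $\mathrm U_d$ conditioned on $\{u^\top e>0\}$. As $\mathsf E\|\mathbf J(U_i)\|^2$ is constant, $m(\theta_i)$ tends to a positive multiple of $e$. This proves the claim.

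By the reflection symmetries of $f$, the continuous map $m$ sends $\Pi$ into $\Pi$. Its winding number is $+1$ on large circles around the origin. On small circles it is $-1$, by Proposition 2 and $\Delta(A(f))<0$. So $m$ vanishes at some nonzero $\theta\in\Pi$, and Proposition 1 gives part 1. ∎

*Remark 4.* In part 2, the one-sided test that rejects for large $\theta^\top T$ has power tending to zero, although it uses the true direction of the shift. In part 1, the $\chi^2$ p-value does not decrease exponentially, whereas for Wilcoxon scores it always does, by Proposition 3. The limiting power of the two-sided test at this particular shift depends on terms of smaller order, and we do not determine it.
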